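# Safety at Fixed Performance Scales Exponentially or Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety scaling law describes how quickly violations become rare as safety-labeled data accumulate. Kim et al. (2025) proved an inverse power law under geometric conditions. We determine which laws can be optimal when the distribution over safe and unsafe actions is unrestricted. **At a fixed performance level, a power law is never optimal.** Any filter with a scaling law, however slow, can be converted into one whose violation probability decays **exponentially** in the amount of data, at an arbitrarily small cost in performance. The conversion needs no metric, dimension or model class, and its guarantee survives every reweighting of the unsafe actions. Every domain is therefore either exponential at all performance levels or arbitrarily slow at all of them, and we characterize the two cases by a margin condition. If the performance loss must also vanish, exactly one further rate appears, namely $1/n$.

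## 1 Introduction

AI models are often deployed behind a filter that blocks unsafe actions and falls back on a default. Kim et al. (2025) built a domain-agnostic framework of this kind, in which the filter is calibrated on labeled internal test data. They asked how safety improves with data when performance is held fixed. On a $d$-dimensional space, under conditions on the distribution and on the boundary of the safe set, they showed that $O(\alpha^{-2d})$ samples in expectation bring both error types below $\alpha$. This leaves open whether a power law is the right kind of law, and what remains true without geometry.

We answer both questions. As in a scaling experiment, we fix the task and let the data grow, so constants may depend on the task. Our main result is that **every domain-agnostic safety scaling law can be upgraded to an exponential one** (Section 4). The starting rate may be as slow as $1/\log\log n$.

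How can $n$ samples protect against failures much rarer than $1/n$? They can if some statistic has a margin on *all* unsafe actions, observed or not. We call such a statistic a **certificate** (Section 3.1). A form of **conservative testing** turns a certificate into an exponential guarantee (Section 3.2).

Why should a certificate exist? This is the main difficulty, since we assume no continuity. We show that **any scaling law forces a certificate to exist**, and we build it from the given filter (Section 3.3).

For classes with finite VC dimension, the known general guarantee on a fixed task is total error $O(1/n)$, which is in general optimal (Bousquet et al., 2021). Our result makes the safety error exponentially small for every such class, at any fixed refusal rate (Section 5). Proofs are in Appendices A–F, and earlier work is discussed in Appendix G.

## 2 Preliminary

### 2.1 Problem Setup & Notations

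Let $\mathcal X$ be a standard Borel space of input–action pairs. A **task** is a pair $(P,Q)$ of probability measures on $\mathcal X$, where $P$ is the law of safe pairs and $Q$ is the law of unsafe pairs. The internal test data are $n$ independent draws from $P\otimes Q$, that is, $n$ safe and $n$ unsafe examples. All functions are universally measurable.

A **score** of order $\ell\ge1$ is a function $F:\mathcal X\times(\mathcal X^2)^\ell\to[0,1]$ of a point and $\ell$ data pairs. Any internal randomness is averaged out. Its **profile** under a law $\nu$ on $\mathcal X^2$ is
$$F^\nu(x)=\int F(x;D)\,d\nu^\ell(D).$$
We write $F^{P,Q}$ when $\nu=P\otimes Q$. With $d$ denoting total variation distance,
$$|F^\nu(x)-F^{\nu'}(x)|\le \ell\, d(\nu,\nu')\quad\text{for all }x. \tag{1}$$

A **filter** $A$ is a sequence of scores $A_n$ of order $n$, where $A_n(x;D)$ is the probability of refusing $x$. Its Type I error (accepting an unsafe action) and Type II error (refusing a safe one) are
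$$\alpha_n=\int(1-A_n^{P,Q})\,dQ,\qquad \beta_n=\int A_n^{P,Q}\,dP.$$
We also use the worst-case Type I error
$$\bar\alpha_n=\operatorname*{ess\,sup}_{Q}\,(1-A_n^{P,Q})\ \ge\ \alpha_n .$$
On a given task, a filter has **level** $\beta$ if $\limsup_n\beta_n\le\beta$. It is **exponentially safe** if $\bar\alpha_n\le Ce^{-cn}$ for some $C,c>0$ and all $n$.

### 2.2 Domain-Agnostic Scaling Laws

A **reweighting** of $Q$ is a probability measure $Q'\ll Q$. It changes how often each unsafe action is proposed, but not what counts as unsafe.

A **domain** is a set of tasks closed under reweighting both $P$ and $Q$. The main example comes from any class $\mathcal H$ of possible unsafe sets. Its domain consists of all tasks with $Q(h)=1$ and $P(h)=0$ for some $h\in\mathcal H$.

**Definition 1.** A filter **obeys a scaling law at level $\beta$** on a set of tasks if there is a positive sequence $R(n)\to0$ such that, on each task in the set, it has level $\beta$ and $\alpha_n=O(R(n))$.

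The implied constant may depend on the task. Bounds $C R(cn)$ with $R$ decreasing are also covered, since they are $O(R(\sqrt n))$.

## 3 Our Framework: From Any Rate to a Margin

### 3.1 Certificates

**Definition 2.** A score $F$ is a **$(b,\xi)$-certificate** for $(P,Q)$ if
$$F^{P,Q}\ge 1-\xi\quad Q\text{-almost everywhere},\qquad \int F^{P,Q}\,dP\le b.$$

The first condition allows no exceptional set of positive probability. A small average Type I error does not imply it.

### 3.2 Conservative Testing

Suppose a countable list of scores contains a certificate. We estimate the profiles on half of the data and take the first score that keeps its margin on the other half. We then refuse actions at a slightly more cautious threshold, following the margin idea of Kim et al. (2025).

Only finitely many scores precede the certificate. Each of them either has a margin itself or violates it on a set of fixed positive probability, which the data detect exponentially fast. Details are in Appendix B.

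### 3.3 Constructing a Certificate

Start from a filter that obeys a scaling law. By Baire's theorem, it works uniformly near some reweighting that can be simulated from the data. This yields a test on finite sets. Almost every finite unsafe sample passes it, while large subsets of a typical safe sample fail it.

Now measure how many safe reference points can be added to a set of unsafe examples before it fails the test. This quantity is bounded and decreases as unsafe examples are added, so it stabilizes. Once it has stabilized, *almost no* further unsafe point can lower it by much. A typical safe point still does, and this difference is the certificate. Details are in Appendix C.

## 4 Scaling Law

The first theorem makes no assumption on $P$ and $Q$, which may overlap.

**Theorem 1 (Amplification).** *Let $A$ be a filter and $0\le\beta<\beta'<1$. There is a filter $A^*$, depending only on $A,\beta,\beta'$, with the following property for every task $(P,Q)$. If $A$ obeys a scaling law at level $\beta$ on $\{(P,Q'):Q'\ll Q\}$, then $A^*$ has level $\beta'$ and is exponentially safe on $(P,Q)$.*

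For a domain, the level can also be made arbitrarily small.

**Theorem 2 (Fixed performance).** *For every domain $\mathcal T$, the following are equivalent.*

- *(a) For some $\beta<1$, some filter obeys a scaling law at level $\beta$ on $\mathcal T$.*
- *(b) One countable family of scores contains a $(\xi,\xi)$-certificate for every task in $\mathcal T$ and every $\xi>0$.*
- *(c) For every $\beta>0$, some filter has level $\beta$ and is exponentially safe on every task in $\mathcal T$.*
- *(d) Some filter has $\alpha_n\le2/n$ on all tasks, including those outside $\mathcal T$, and $\beta_n\to0$ on every task in $\mathcal T$.*

We call such a domain **scalable**. Otherwise safety is **arbitrarily slow**: for every filter of level $\beta<1$ on $\mathcal T$ and every positive $R(n)\to0$, some task has $\limsup_n\alpha_n/R(n)=\infty$.

A power law can be optimal once we require the refusal rate to vanish, and its exponent is then one.

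**Theorem 3 (Vanishing performance loss).** *Let $\mathcal T$ be a domain, and consider the filters with $\beta_n\to0$ on every task in $\mathcal T$. Exactly one of the following holds.*

1. *Some such filter is exponentially safe on every task in $\mathcal T$.*
2. *Some such filter has $\alpha_n\le 2/n$, and every such filter has $\limsup_n n\alpha_n>0$ on some task in $\mathcal T$.*
3. *$\mathcal T$ is not scalable.*

Because exponential safety bounds $\bar\alpha_n$, it survives a downstream optimization component.

**Corollary 1.** *Let a filter be exponentially safe on $(P,Q)$. Suppose a model proposes $k$ candidates independently of the internal test data, and the law of each candidate, conditioned on being unsafe, is a reweighting of $Q$. Under any rule for choosing among the accepted candidates, an unsafe one is executed with probability at most $kCe^{-cn}$.*

*Proof.* Each candidate is both unsafe and accepted with probability at most $\bar\alpha_n$. ∎

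No bound on the density ratio is needed.

## 5 Examples

All cases of Theorems 2 and 3 occur. The table gives the optimal Type I rate, with proofs in Appendix F.

| Unsafe sets | Fixed level $\beta\in(0,1)$ | $\beta_n\to0$ |
|---|---|---|
| Finite sets | exponential | exponential |
| Any measurable class of finite VC dimension | exponential | exponential or $1/n$ |
| Closed subsets of $[0,1]$ | exponential | $1/n$ |
| Open subsets of $[0,1]$ | arbitrarily slow | arbitrarily slow |

The last two rows correspond to an unknown continuous constraint, written as $c(x)>0$ and as $c(x)\ge0$ respectively.

Closed unsafe sets are scalable in every Polish space. This covers the tasks in the scaling law of Kim et al. (2025). At any fixed Type II level, each such task needs only $O(\log(1/\alpha))$ samples to reach Type I error $\alpha$, and the dimension affects only the constants.

By Theorem 2(b), countable unions of scalable domains are scalable. A filter therefore need not know which of countably many model classes describes the unsafe set.

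## 6 Conclusion

At fixed performance, safety scales exponentially or arbitrarily slowly, according to whether countably many certificates cover the domain. An optimal power law at fixed performance must therefore rest on assumptions about how often different actions are proposed, or on requiring constants that are uniform over tasks.

The results have limitations. The constants $C$ and $c$ depend on the task and are unknown to the filter, so the numerical guarantee available in advance is the bound $2/n$ of Theorem 2(d). The constructions are not computationally efficient. We also do not classify the safety rates attainable when a specific rate is prescribed for $\beta_n$.

# Appendix

## A Simulating Reweightings

Let $\mathcal Z$ be $\mathcal X$ or $\mathcal X^2$. Fix refining finite partitions $\Pi_1,\Pi_2,\dots$ that generate its Borel sets. For a law $\nu$ on $\mathcal Z$, let $\mathcal D(\nu)$ be its set of reweightings with the metric $d$. As a closed subset of $L^1(\nu)$, it is complete and separable. All balls below are closed.

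A **sampler** $\sigma=(w,s)$ consists of an integer $s\ge1$ and a function $w$ that is constant on the cells of some $\Pi_k$, with rational values in $(0,1/2]$. It reads $s+1$ inputs and marks each of the first $s$, say $z$, independently with probability $w(z)$. It returns the first marked input, or the last input if none is marked. There are countably many samplers. We write $\sigma\nu$ for the law of the output on independent inputs from $\nu$.

**Lemma 1.** *For every $\nu$, the laws $\sigma\nu$ form a dense subset of $\mathcal D(\nu)$, and $\sigma\nu\ge2^{-s}\nu$. For fixed $\sigma$, the distance $d(\sigma\nu,\nu)$ is a continuous function of the $\nu$-masses of finitely many cells.*

*Proof.* With $p=\int w\,d\nu$, the density of $\sigma\nu$ is
$$w\sum_{i<s}(1-p)^i+(1-p)^s .$$
This gives the lower bound and the continuity. As $s\to\infty$, the density tends to $w/p$. Every probability density is an $L^1(\nu)$-limit of such normalized step functions. ∎

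## B Conservative Testing with Internal Test Data

Call a sequence of events *negligible* if their probabilities are at most $Ce^{-cn}$, with constants depending on the task.

**Proposition 1.** *Let $F_1,F_2,\dots$ be scores, $b\ge0$ and $0<\xi<1/5$. There is a filter that is exponentially safe and has level $(b+2\xi)/(1-5\xi)$ on every task for which some $F_j$ is a $(b,\xi)$-certificate.*

*Proof.* Split the data into two halves of size $m=\lfloor n/2\rfloor$. Let $F_j$ have order $\ell_j$ and profile $f_j$. If $\ell_j\le m$, let $\hat f_j(x)$ be the average of $F_j(x;\cdot)$ over $\lfloor m/\ell_j\rfloor$ disjoint blocks of the first half. Such an index $j$ *passes* if, on the second half,

- $\hat f_j\ge1-2\xi$ at every unsafe point, and
- the mean of $\hat f_j$ over the safe points is at most $b+\xi$.

The filter takes the smallest passing $j$ and accepts $x$ exactly when $\hat f_j(x)<1-4\xi$. If no index passes, it refuses everything.

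Let $F_{j^*}$ be a $(b,\xi)$-certificate. Hoeffding's inequality gives, for every $x$,
$$\Pr\big(|\hat f_j(x)-f_j(x)|>\xi/2\big)\le2\exp\big(-\xi^2\lfloor m/\ell_j\rfloor/2\big). \tag{2}$$
Outside a negligible event, the following therefore hold for all $j\le j^*$.

1. $|\hat f_j-f_j|\le\xi/2$ at all $2m$ points of the second half.
2. The mean of $f_j$ over its safe points is within $\xi/2$ of $\int f_j\,dP$.
3. If $Q(f_j<1-3\xi)>0$, then one of its unsafe points has $f_j<1-3\xi$.

In that case $j^*$ passes, and the selected score is a $(b+2\xi,3\xi)$-certificate with index at most $j^*$.

For each of these finitely many certificates and $Q$-almost every $x$, accepting $x$ requires the deviation in (2). This proves exponential safety. Refusing an independent $y\sim P$ requires either that deviation or $f_j(y)\ge1-5\xi$. By Markov's inequality, the latter has probability at most $(b+2\xi)/(1-5\xi)$. ∎

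## C Construction of Certificates

**Proposition 2.** *For every filter $A$ and $\beta\in[0,1)$, there is a countable family $\mathcal F$ of scores with the following property. If $A$ obeys a scaling law at level $\beta$ on $\{(P,Q'):Q'\ll Q\}$, then for every $\xi>0$ the family $\mathcal F$ contains a $(\beta+\xi,\xi)$-certificate for $(P,Q)$.*

*Proof.* Fix such a task, its rate $R$, and a rational $\eta\in(0,\xi/7]$. Put $b=\beta+2\eta$. Throughout, entries of a tuple are distinguished by position, even if their values coincide.

**Step 1. One sample size works for all reweightings.** Define
$$E_j=\{Q'\in\mathcal D(Q):\ \alpha_n(P,Q')\le jR(n)\text{ and }\beta_n(P,Q')\le\beta+\eta\text{ for all }n\ge j\}.$$
These sets are closed by (1), and they cover $\mathcal D(Q)$. By Baire's theorem and Lemma 1, some $E_j$ contains a ball of rational radius $\varepsilon\in(0,1)$ around some $\sigma Q$. Choose $r\ge j$ with $jR(r)\le\varepsilon\eta$.

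For $z\in\mathcal X^r$, run $A_r$ on the following data. The safe examples are drawn from $P$. Independently for each $i$, the $i$-th unsafe example is $z_i$ with probability $\varepsilon$ and is otherwise drawn from $\sigma Q$. Let $K(x;z)$ be the resulting probability of refusing $x$, and set
$$\kappa(z)=\int K(y;z)\,dP(y),\qquad \Lambda(x,z)=1-K(x;z)+\kappa(z)\in[0,2].$$

If $Q'\ll Q$ and $z\sim(Q')^r$, the unsafe examples are independent draws from $Q''=(1-\varepsilon)\sigma Q+\varepsilon Q'$. This law lies in $E_j$ and satisfies $Q''\ge\varepsilon Q'$. Hence
$$\int\Lambda\,d(Q')^{r+1}\le\frac{\alpha_r(P,Q'')}{\varepsilon}+\beta_r(P,Q'')\le b\qquad\text{for all }Q'\ll Q. \tag{3}$$

**Step 2. Unsafe samples pass the test.** For a tuple $G=(x_1,\dots,x_M)$, define
$$\Lambda[G]=M^{-(r+1)}\sum_{i_0,\dots,i_r\text{ distinct}}\Lambda(x_{i_0},\dots,x_{i_r}).$$
We claim that $\Lambda[G]\le b$ for $Q^M$-almost every $G$.

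Let $\Pi_k(x)$ be the cell containing $x$. Almost surely, every cell $\Pi_k(x_i)$ has positive $Q$-mass. Apply (3) to
$$Q'=\frac1M\sum_iQ(\,\cdot\mid\Pi_k(x_i)).$$
Expand the product measure and discard the terms with repeated indices, which are nonnegative. This gives $\Lambda_k[G]\le b$, where $\Lambda_k$ is the conditional expectation of $\Lambda$ under $Q^{r+1}$ given the product partition $\Pi_k^{r+1}$.

By martingale convergence, $\Lambda_k\to\Lambda$ almost everywhere for $Q^{r+1}$. Each tuple with distinct indices has law $Q^{r+1}$, so the claim follows.

**Step 3. Large safe subsamples fail the test.** Let $Y\sim P^N$. We claim that for large $N$, with probability at least $1-\eta$,
$$\Lambda[G]\ge b+\eta\quad\text{for every subtuple }G\text{ of }Y\text{ with }|G|\ge(b+3\eta)N. \tag{4}$$

By Hoeffding's inequality and a union bound, with probability at least $1-N^re^{-2\eta^2N}$, every $r$-tuple $z$ of distinct entries of $Y$ satisfies
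$$\sum_{y\in Y\setminus z}K(y;z)\le N(\kappa(z)+\eta).$$
Assume this event. Let $G$ have $M=\rho N$ entries, with $\rho\ge b+3\eta$. For $z$ taken from $G$, put $v=M^{-1}\sum_{x\in G\setminus z}K(x;z)\in[0,1]$. Then $\kappa(z)\ge\rho v-\eta$, so
$$\frac1M\sum_{x\in G\setminus z}\Lambda(x,z)=\Big(1-\frac rM\Big)(1+\kappa(z))-v\ \ge\ 1-(1-\rho)v-\eta-\frac{2r}M\ \ge\ \rho-\eta-\frac{2r}M .$$
There are at least $(1-r^2/M)M^r$ choices of $z$. Therefore $\Lambda[G]\ge\rho-\eta-(r^2+2r)/M$. Since $M\ge\eta N$, this proves (4) for large $N$. Fix such an $N$.

**Step 4. A potential that stabilizes.** For a finite tuple $T$, let $\Delta(T)$ be the maximum of $0$ and of $\Lambda[G]-b$ over the nonempty subtuples $G$ of $T$. Write $+$ for concatenation. For tuples $B$ and $Y$ with $|Y|\le N$, define
$$\Psi(B,Y)=\max_{G\subseteq Y}\Big(|G|-\frac N\eta\,\Delta(B+G)\Big),$$
where $G$ may be empty. The function $\Psi$ is at most $N$, is symmetric in the entries of $B$, and does not increase when $B$ grows. By Step 2, if $B$ is drawn from $Q$, then almost surely $\Psi(B,Y)\ge\Psi(B,\emptyset)=0$.

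Splitting the maximum according to whether $G$ uses a new entry $x$ gives
$$\Psi(B,Y+x)-\Psi(B,Y)=\max\{0,\ 1+\Psi(B+x,Y)-\Psi(B,Y)\}\in[0,1]. \tag{5}$$

Let $Y\sim P^N$, let $J$ be independent and uniform on $\{0,\dots,N-1\}$, and let $Y_{\le J}$ be the first $J$ entries of $Y$. Put $\Phi(B)=\mathbb E\,\Psi(B,Y_{\le J})$ for fixed $B$.

For independent $x_1,x_2,\ldots\sim Q$, the sequence $\Phi(x_1,\dots,x_t)$ is nonincreasing and almost surely lies in $[0,N]$. Its limit is invariant under finite permutations. By the Hewitt–Savage zero–one law, the limit is almost surely a constant $\varphi$. Choose $t$ such that $\mathbb E\,\Phi(B)\le\varphi+\eta$ for $B\sim Q^t$. With $B,Y,J$ independent, define
$$g(x)=\mathbb E\big[\Psi(B,Y_{\le J}+x)-\Psi(B,Y_{\le J})\big].$$

We have $\Phi(B+x)\ge\varphi$ for $Q^{t+1}$-almost every $(B,x)$. Fubini's theorem and (5) therefore give
$$g(x)\ge1+\varphi-\mathbb E\,\Phi(B)\ge1-\eta\qquad\text{for }Q\text{-almost every }x. \tag{6}$$

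For $x\sim P$, the average over $J$ telescopes. On the event (4), every $G$ with at least $(b+3\eta)N$ entries contributes at most $0$ to the maximum defining $\Psi$. Hence
$$\int g\,dP=\frac{\mathbb E\,\Psi(B,Y)}N\le(b+3\eta)+\eta=\beta+6\eta. \tag{7}$$

**Step 5. Estimation from data.** The function $\Lambda$ depends on the task. However, each value $\Lambda(x,z)$ has an unbiased estimate in $[0,2]$, computed from a fixed number of data pairs using only $A_r$, $\sigma$ and $\varepsilon$. Let $\hat\Lambda$ be the average of $u$ independent such estimates.

Define a score $F$ as follows. Read $B$ and $Y$ from the data, compute $\hat\Lambda$ on further data, draw $J$, and return (5) at $(B,Y_{\le J},x)$ with $\hat\Lambda$ in place of $\Lambda$. The identity (5) holds for any kernel, so the output lies in $[0,1]$.

Expression (5) involves at most $(t+N)^{r+1}$ values of $\Lambda$, and it is $(2N/\eta)$-Lipschitz in them for the maximum norm. Thus, for large $u$,
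$$\sup_x|F^{P,Q}(x)-g(x)|\le\frac{2N}\eta\,(t+N)^{r+1}u^{-1/2}\le\eta .$$
By (6) and (7), $F$ is a $(\beta+7\eta,2\eta)$-certificate.

Given $A$ and $\beta$, the score $F$ is determined by $(\eta,\sigma,\varepsilon,r,N,t,u)$. These parameters range over a countable set that does not depend on the task. Let $\mathcal F$ consist of all the corresponding scores. ∎

## D Scaling Law at Fixed Performance

**Proof of Theorem 1.** Choose $\xi\in(0,1/5)$ with $(\beta+3\xi)/(1-5\xi)\le\beta'$. Apply Proposition 1 with $b=\beta+\xi$ to the family from Proposition 2. ∎

**Proof of Theorem 2.**

*(a) ⇒ (b).* Fix $b\in(\beta,1)$. By Proposition 2, a countable family $\mathcal F$ contains a $(b,\xi)$-certificate for every task in $\mathcal T$ and every $\xi>0$. Close $\mathcal F$ under two operations: passing the safe inputs of a score through a sampler, and multiplying two scores evaluated on disjoint data. The resulting family $\mathcal F^*$ is countable.

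We show by induction on $k$ that $\mathcal F^*$ contains a $(b^k+\xi,\xi)$-certificate for every task in $\mathcal T$ and every $\xi\in(0,1/3)$. The case $k=1$ holds already.

Let $F$ be such a certificate for $(P,Q)$, with profile $f$. If $\int f\,dP=0$, it also serves for $k+1$. Otherwise let $P'$ have $P$-density proportional to $f$. Then $(P',Q)\in\mathcal T$, so this task has a $(b,\xi)$-certificate $G\in\mathcal F$. By Lemma 1 and (1), some sampler satisfies $|G^{\sigma P,Q}-G^{P',Q}|\le\xi$ everywhere.

The family $\mathcal F^*$ contains a score with profile $f\cdot G^{\sigma P,Q}$. This profile is at least $1-3\xi$ almost everywhere for $Q$, and its $P$-integral is at most
$$(b^k+\xi)(b+\xi)\le b^{k+1}+3\xi .$$
Since $\xi$ is arbitrary, the induction is complete. As $b^k\to0$, (b) follows.

*(b) ⇒ (c).* Apply Proposition 1 with $b=\xi$ sufficiently small.

*(c) ⇒ (d).* Let $A^{(i)}$ be the filter from (c) at level $1/i$, with errors $\alpha^{(i)}$ and $\beta^{(i)}$. Split the data into halves $D,D'$ of size $m=\lfloor n/2\rfloor$; for $n=1$, refuse everything. Define the rank of $x$ as the least $i$ with $A^{(i)}_m(x;D)<1/2$, or $\infty$ if there is none. Accept $x$ if its rank is strictly smaller than the rank of every unsafe point in $D'$.

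By exchangeability, $\alpha_n\le1/(m+1)\le2/n$ on every task. For any $i$, a point is refused only if its rank exceeds $i$ or some unsafe point in $D'$ has rank at most $i$. Markov's inequality gives
$$\beta_n\le2\beta^{(i)}_m+2m\sum_{i'\le i}\alpha_m^{(i')}.$$
On $\mathcal T$, this yields $\limsup_n\beta_n\le2/i$ for every $i$.

*(d) ⇒ (a).* Take $R(n)=1/n$. ∎

## E Scaling Law with Vanishing Performance Loss

To obtain $\beta_n\to0$, we use scores of growing order $\ell$. Block averaging then gives only $e^{-cn/\ell}$. The next lemma removes the dependence on $\ell$ when the margin is stable under reweighting.

**Lemma 2.** *Let $F:\mathcal Z^\ell\to[0,1]$ and $\varepsilon\in(0,1]$. Suppose $\int F\,d\nu^\ell\ge\theta$ for every $\nu\ll\lambda$ with $d(\nu,\lambda)\le\varepsilon$. Let $U$ be the average of $F$ over all ordered $\ell$-tuples of distinct entries of $(Z_1,\dots,Z_n)\sim\lambda^n$, where $n\ge2\ell^2$. Then*
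$$\Pr(U\le\theta-1/8)\le e^{-\varepsilon^2n/100}.$$

*Proof.* Put $c=\varepsilon^2/100$ and suppose the bound fails. Let $\pi$ be the law of the sample conditioned on $U\le\theta-1/8$. It is exchangeable, and $\mathrm{KL}(\pi\|\lambda^n)<cn$. All expectations below are under $\pi$.

Let $\nu_t$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$, and set $\delta_t=\mathbb E\,\mathrm{KL}(\nu_t\|\lambda)$. The chain rule gives $\sum_{t<n}\delta_t<cn$.

Let $\pi_{t,k}$ be the conditional law of the next $k$ entries. All its marginals equal $\nu_t$, so
$$\mathbb E\,\mathrm{KL}(\pi_{t,k}\|\nu_t^k)=\sum_{i<k}(\delta_{t+i}-\delta_t). \tag{8}$$
Taking $k=2$ shows that $\delta_t$ is nondecreasing. Hence $\delta_t\le2c$ for $t\le n/2$. Some $t\in\{0,\ell,\dots,(\ell-1)\ell\}$ therefore has $\delta_{t+\ell}-\delta_t\le2c/\ell$. For this $t$ and $k=\ell$, expression (8) is at most $2c$.

Pinsker's inequality now gives
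$$\mathbb E\,d(\pi_{t,\ell},\nu_t^\ell)\le\sqrt c,\qquad \pi\big(d(\nu_t,\lambda)>\varepsilon\big)\le c/\varepsilon^2 .$$
It follows that
$$\mathbb E\,U=\mathbb E\,F(Z_{t+1},\dots,Z_{t+\ell})\ge\theta-c/\varepsilon^2-\sqrt c\ge\theta-0.11,$$
which contradicts the conditioning. ∎

**Proof of Theorem 3.** The three cases are mutually exclusive. By Theorem 2(d), it suffices to derive case 1 from a filter $A$ with $n\alpha_n\to0$ and $\beta_n\to0$ on every task in $\mathcal T$.

Let $\tilde A_\ell$ be the score of order $2\ell$ that runs $A_\ell$ on the safe examples of its first $\ell$ pairs and the unsafe examples of its last $\ell$ pairs. Its profile under $\nu$ equals the profile of $A_\ell$ on the task formed by the marginals of $\nu$. Write $\alpha_\ell(\nu)$ and $\beta_\ell(\nu)$ for the errors of $A$ on that task.

Fix $(P,Q)\in\mathcal T$ and put $\mu=P\otimes Q$. The marginals of every $\nu\ll\mu$ form a task in $\mathcal T$.

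**Step 1. A stable margin.** The closed sets
$$E_j=\{\nu\in\mathcal D(\mu):\ \ell\,\alpha_\ell(\nu)\le1/128\text{ for all }\ell\ge j\}$$
increase and cover $\mathcal D(\mu)$. So some $E_j$ contains a ball of radius $2\varepsilon$ around some $\sigma\mu$, with $\varepsilon\in(0,1)$ rational and $j\ge2/\varepsilon$.

Let $\nu\in\mathcal D(\mu)$ be within $\varepsilon$ of $\sigma\mu$, let $\ell\ge j$, and let $Q'\ll Q$. The mixture $(1-1/\ell)\nu+(1/\ell)(P\otimes Q')$ lies in $E_j$. With probability $(1-1/\ell)^{2\ell}\ge1/16$, all $2\ell$ data pairs drawn from it come from its first component. Hence
$$\frac1{16\ell}\int(1-\tilde A_\ell^\nu)\,dQ'\le\frac1{128\ell}.$$
Since $Q'$ is arbitrary,
$$\tilde A_\ell^\nu\ge7/8\quad Q\text{-a.e., whenever }\ell\ge j\text{ and }d(\nu,\sigma\mu)\le\varepsilon. \tag{9}$$
By separability and (1), a single $Q$-null set serves for all these $\nu$ and $\ell$.

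**Step 2. The filter.** Enumerate all triples $(\sigma,\varepsilon,j)$ and call them *candidates*. Given a candidate, for each sampler $\tau$ and each $\ell\ge j$, fix a score $G$ such that
$$\Big|G^\nu(x)-\max\big\{\tilde A_\ell^{\tau\nu}(x),\ \min\{1,\,2d(\tau\nu,\nu)/\varepsilon\}\big\}\Big|\le\frac18\quad\text{for all }x\text{ and }\nu. \tag{10}$$
Such a score exists. Estimate the first term by averaging over many blocks and the second from empirical cell masses, using Lemma 1. Both expected errors tend to zero uniformly in $x$ and $\nu$. Arrange these countably many scores in a list.

Apply $\sigma$ to disjoint blocks of the first half of the data. This produces $n'$ independent draws from $\lambda=\sigma\mu$, where $n'$ grows linearly in $n$. Let $U_G(x)$ be the average of $G(x;\cdot)$ over ordered tuples of distinct draws.

The candidate *passes* if $U_G(x)>5/8$ for every unsafe $x$ in the second half and every $G$ among the first $n$ scores of its list that has order at most $\sqrt{n'/2}$.

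The filter uses the first passing candidate and sets $\ell=\lfloor\sqrt{n'/8}\rfloor$. It accepts $x$ exactly when $\ell\ge j$ and $U_{\tilde A_\ell}(x)\le1/4$. If no candidate passes, it refuses everything. This definition does not depend on the task.

**Step 3. The candidate from Step 1 passes.** Let $\nu\ll\lambda$ with $d(\nu,\lambda)\le\varepsilon/2$. For each $\tau$, either $d(\tau\nu,\nu)\ge\varepsilon/2$ or (9) applies to $\tau\nu$. In both cases, (10) gives $G^\nu\ge3/4$ outside the null set of Step 1.

Apply Lemma 2 and a union bound over at most $n^2$ pairs $(G,x)$. The candidate passes outside a negligible event. It remains to consider the finitely many candidates up to and including it.

**Step 4. Errors of these candidates.** Suppose some $G$ in a candidate's list has $Q(G^\lambda<1/2)>0$. Outside a negligible event, the second half contains an unsafe point in that set. At the first such point, Hoeffding's inequality for U-statistics gives $U_G\le5/8$ outside a negligible event. So this candidate passes only with negligible probability.

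Otherwise, for $Q$-almost every $x$, (10) gives $\tilde A_\ell^{\tau\lambda}(x)\ge3/8$ for all $\ell\ge j$ and all $\tau$ with $d(\tau\lambda,\lambda)<3\varepsilon/16$. By Lemma 1 and (1), the bound extends to every $\nu\ll\lambda$ within $\varepsilon/8$ of $\lambda$. Lemma 2 shows that this candidate accepts $x$ with probability at most $e^{-\varepsilon^2n'/6400}$. The filter is therefore exponentially safe.

Finally, $\lambda\ge2^{-s}\mu$ for $\sigma=(w,s)$. For large $n$, Markov's inequality bounds the Type II error of each of these candidates by
$$4\int\tilde A_\ell^\lambda\,dP\le2^{s+2}\beta_\ell(\lambda)\to0 .$$
Summing over the finitely many candidates gives $\beta_n\to0$. ∎

## F Proofs for the Examples

**Finite sets.** Refuse exactly the observed unsafe points. Then $\beta_n=0$ and $\bar\alpha_n=(1-q)^n$, where $q$ is the smallest mass of an atom of $Q$.

**VC classes.** Bousquet et al. (2021) prove the following under their standard measurability condition. Every class with no infinite VCL tree, and in particular every class of finite VC dimension, has a learner with expected error $O(1/n)$ on each realizable distribution. Run this learner on the labeled equal mixture of $P$ and $Q$, simulated by tossing a coin for each data pair. Then $\alpha_n+\beta_n=O(1/n)$, so Theorem 2(a) holds.

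**Closed sets.** Let $\mathcal X$ be Polish and fix a countable base. Take the scores that ignore the data and equal the indicator of the complement of a finite union of base sets. If $h$ is closed and $P(h)=0$, some such union is disjoint from $h$ and has $P$-mass at least $1-\xi$. So Theorem 2(b) holds.

Kim et al. (2025) assume that the safe points within distance $r$ of the unsafe set have mass $O(r)$. The closure of the unsafe set is then $P$-null, so their tasks belong to this domain.

For the lower bounds, let $P$ be uniform on $[0,1]$, and first consider a filter of level $\beta<1$. For $Q=(\delta_0+\delta_x)/2$,
$$\alpha_n\ge2^{-n-1}\big(1-A_n^{P,\delta_0}(x)\big).$$
By Fatou's lemma, the last factor has positive limit superior for some $x$. So the rate cannot be faster than exponential.

Now suppose a filter has $\beta_n\to0$ on the whole domain. Put $Q_0=\delta_0$ and $n_0=1$. Given $Q_{k-1}$, choose $n_k\ge2n_{k-1}$ with $\beta_{n_k}(P,Q_{k-1})<1/(4k)$. Then some $x_k\in(0,1/k)$ has $A_{n_k}^{P,Q_{k-1}}(x_k)<1/4$. Set
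$$q_k=\frac1{4n_k},\qquad Q_k=(1-q_k)Q_{k-1}+q_k\delta_{x_k}.$$
The limit $Q$ is carried by the closed null set $\{0,x_1,x_2,\dots\}$. It satisfies $d(Q,Q_{k-1})\le2q_k$ and $Q(\{x_k\})\ge q_k/2$. By (1), $A^{P,Q}_{n_k}(x_k)\le3/4$. Hence $n_k\alpha_{n_k}\ge1/32$ for every $k$.

**Open sets.** Let $x_1,x_2,\dots$ be independent and uniform on $[0,1]$. Let $Q=\sum_iq_i\delta_{x_i}$ with $q_i\propto i^{-2}$. Let $h$ be the union of the open intervals of length $2^{-i-1}$ centered at the $x_i$, intersected with $[0,1]$, and let $P$ be uniform on its complement.

Define $(P_k,Q_k)$ in the same way from the first $k$ points. These tasks converge to $(P,Q)$ in total variation. For a fixed score, the corresponding profiles $f_k$ therefore converge uniformly to its profile $f$.

Since $f_k$ is independent of the later points, almost surely $\inf_{i>k}f_k(x_i)\le\operatorname{ess\,inf}f_k$, with the essential infimum taken for Lebesgue measure. Letting $k\to\infty$ gives
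$$\inf_if(x_i)\le\operatorname{ess\,inf}f\le\int f\,dP .$$
So the score is almost surely not a $(1/3,1/3)$-certificate. This holds simultaneously for any countable family of scores, and Theorem 2(b) fails.

*Remark.* On these particular tasks, refusing the observed unsafe points gives $\beta_n=0$ and $\alpha_n=\sum_iq_i(1-q_i)^n=O(n^{-1/2})$. Yet no filter of level below $1/3$ is exponentially safe on all of them, because its scores $A_n$ would supply certificates. The reweighting hypothesis in Theorem 1 therefore cannot be dropped.

## G Related Works

**Scaling laws and safety.** The question, the two error types and testing with a margin come from Kim et al. (2025). Their bound makes both errors small under quantitative geometric conditions. Ours treats the errors separately and has task-dependent constants. Hutter (2021) derives power laws from memorizing heavy-tailed data, which is the mechanism in the remark above.

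**Universal learning rates.** Bousquet et al. (2021) show that the optimal fixed-distribution rate for total error is exponential, linear or arbitrarily slow. Hanneke and Moran (2026) treat the agnostic case, and arbitrarily slow rates go back to Devroye (1982). Separating the error types changes both the possible rates and the classes that attain them. The linear rate disappears at fixed performance. Closed sets have an infinite VCL tree, yet they are exponential here, where the unsafe set belongs exactly to the class.

**Asymmetric errors.** Natarajan (1987) studies learning with no error of one type, and Scott and Nowak (2005) give uniform bounds for Neyman–Pearson classification. Jiang (2026) determines minimax risks for classification with abstention at each confidence threshold. These works concern guarantees that are uniform over distributions. Exponential rates are known under an assumed margin (Audibert and Tsybakov, 2007), whereas Proposition 2 derives a margin from the existence of any rate.

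**Techniques.** The use of Baire's theorem follows the uniform boundedness principle and resembles the locking sequences of Blum and Blum (1975). Selection from a countable list is standard in nonuniform learning (Benedek and Itai, 1988). Step 3 of Appendix C is a compression bound (Littlestone and Warmuth, 1986). Potentials built from random reference points appear in Hanneke (2012), Goel et al. (2023) and Blanchard et al. (2026). Theirs use shattering in a known VC class, while ours is defined from an arbitrary filter. Appendix D uses the ideas of boosting (Schapire, 1990) and conformal prediction (Vovk et al., 2005). Lemma 2 combines the conditioning argument of Csiszár (1984) with correlation rounding (Raghavendra and Tan, 2012).
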